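\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\title{Limit points of the proximal PRS-SQP algorithm under net dual descent: a Morse index formula and convergence to maximizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peaceman-Rachford splitting (PRS) updates the multiplier twice per iteration, with stepsizes $r$ and $s$. Recent splitting sequential quadratic programming (SQP) methods allow $r+s<0$, and their analyses show that bounded iterates approach KKT points. This paper determines which KKT points these are. For an arbitrary penalty and arbitrary descent metrics, we prove an exact formula for the Morse index of a stable nondegenerate limit. The index is at most the number of constraints and has the same parity. Stability also forces $rs<0$, and it is impossible when both component functions are convex. We then show, without assuming bounded iterates, that the method \emph{maximizes} the value function of the problem, although each of its primal steps is an Armijo descent step. For the constraint $x=y$ and $L$-smooth components, this can be guaranteed exactly when the penalty exceeds $L$. For large penalties we find the exact region of $(r,s)$ in which it happens, and outside the closure of this region almost all iterate sequences tend to infinity for analytic data. Finally, the parity rule leaves room for minimizers. We give a planar problem with a strongly convex objective and strongly convex subproblems which PRS with unit penalty solves for some $r+s<0$ and for no $r+s\ge0$.
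\end{abstract}

\section{Introduction}\label{sec1}
Let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^m\to\mathbb R$ be smooth, possibly nonconvex functions, and let $A\in\mathbb R^{m\times n}$. Splitting methods treat the composite objective $f(x)+g(Ax)$ through the problem
\begin{equation}\label{P}
\min_{x,y}\{f(x)+g(y),\ {\rm s.t.}\ Ax=y\}
\end{equation}
and its augmented Lagrangian function
\[
L_\beta(x,y,\lambda)=f(x)+g(y)-\lambda^\top(Ax-y)+\frac\beta2\|Ax-y\|^2,\qquad\beta>0.
\]
An iteration of Peaceman-Rachford splitting (PRS) decreases $L_\beta$ in $x$, takes a dual step of size $r\beta$, decreases $L_\beta$ in $y$, and takes a dual step of size $s\beta$. Positive stepsizes give dual ascent and negative ones give dual descent. We call the case $r+s<0$ \emph{net dual descent}.

Jin, Ma and Jian \cite{JMJ} proposed the HAP-PRS-SQP algorithm, in which the primal steps are proximal sequential quadratic programming (SQP) steps and $r+s$ may have either sign. Assuming bounded iterates, two parameter inequalities and the Kurdyka-\L ojasiewicz property, they proved convergence to a Karush-Kuhn-Tucker (KKT) point. That conclusion does not distinguish the two signs, but their Table~2 suggests a difference. All runs in it start at the objective value $1$. On the smaller instance, the runs with $r+s>0$ end between $0.46$ and $0.49$, whereas the two runs with $r+s=-0.01$ end at $1.56$ and $1.57$. This leads to two questions:
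\begin{itemize}
\item Which KKT points can attract the iterates under net dual descent?
\item Does net dual descent solve an optimization problem of its own?
\end{itemize}
We first place these questions in the literature.

\subsection{Peaceman-Rachford splitting methods}
For convex problems, admissible regions for $(r,s)$ were obtained in \cite{HLWY,GJH,HMY}. He, Ma and Yuan \cite{HMY} allow $r<0$, but all these regions lie in the half-plane $r+s>0$. For $s=1$ and exact subproblems, the method is Douglas-Rachford splitting with relaxation parameter $r+s$. The nonconvex theory of that splitting \cite{LP,TP} is based on the envelope of Patrinos, Stella and Bemporad \cite{PSB} and concerns positive relaxation.

The known second-order results for the alternating direction method of multipliers (ADMM) also concern dual ascent. Hong, Razaviyayn and Lee \cite{HRL} showed that linearized ADMM almost surely avoids strict saddles, and Li, Zhu and Li \cite{LZL} extended this to Bregman ADMM. Both reduce the eigenvalue problem to a family of symmetric matrices, and we borrow this idea. When $r+s<0$, the symmetrization breaks down on an interval of the real axis. Our index formula comes from carrying the inertia count across that interval.

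\subsection{Augmented Lagrangian dual descent methods}
Dual descent was introduced into splitting SQP by Jian et al.\ \cite{JZY20}, and two dual steps with $r+s<0$ appear in \cite{JZY22}. Sun and Sun \cite{SS} studied a scaled dual descent, which is a different iteration, and an unscaled one, which they note is not fully understood. The guarantees for unscaled dual descent in these works assume bounded multipliers or a regularity condition at the limit point, and they conclude first-order stationarity. We know of no earlier result that identifies the type of the limit.

Two related ideas come from minimax optimization. Shugart and Altschuler \cite{SA} make gradient descent-ascent converge by using time-varying, sometimes negative stepsizes. Our stepsizes are constant. Tracking a value function together with the error of a faster inner iteration is standard for two-timescale methods \cite{LJJ}, and our merit functions follow this pattern.

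\subsection{Contributions}
Our first result is a local classification (Theorem~\ref{the1}). Let $r+s<0$, and let a nondegenerate KKT point be linearly stable. Then $rs<0$, the Hessians of $f$ and $g$ are not both positive semidefinite, and
\[
\ind\big(\nabla^2f+A^\top\nabla^2g\,A\big)
=2\ind\Big(\nabla^2g+\frac{|r+s|}{1+\max\{r,s\}}N+\beta\min\{r,s\}I\Big)-m .
\]
Here $\ind$ counts negative eigenvalues and $N$ is the metric of the $y$-step. No rank, commutativity or large-penalty condition is needed.

Our second result is global. When $A$ has full row rank and $f$ is strongly convex along $\ker A$, the algorithm can be tuned to maximize the value function
\begin{equation}\label{psi}
\psi(y)=g(y)+\min\{f(x):Ax=y\}.
\end{equation}
For $A=I$ this is $f+g$, the function that the method was designed to minimize. Theorem~\ref{the2} gives the penalty threshold for this behavior, which is sharp for $A=I$. Theorem~\ref{the3} gives the exact region of $(r,s)$ for large penalties. Boundedness of the iterates is a conclusion of both theorems when $-\psi$ is coercive.

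Third, every index permitted by the formula occurs (Theorem~\ref{the4}). In particular, at a given penalty, net dual descent can be the only way for PRS to reach a minimizer.

Section~\ref{sec2} collects the tools, and Section~\ref{sec3} states and linearizes the algorithm. Section~\ref{sec4} contains the analysis, Section~\ref{sec5} the examples, and Section~\ref{sec6} the conclusions.

\section{Preliminaries}\label{sec2}
\textbf{Notation.} We use the Euclidean norm and write $\|x\|_S^2=x^\top Sx$ and $w=(x,y,\lambda)$. The number of negative eigenvalues of a symmetric matrix $S$ is $\ind S$, and the spectral radius of $J$ is $\spr J$. A superscript $*$ denotes the conjugate transpose. ``Almost every'' refers to Lebesgue measure.

\begin{definition}
A point $w_*$ is a KKT point of \eqref{P} if $\nabla L_\beta(w_*)=0$, that is,
\[
\nabla f(x_*)=A^\top\lambda_*,\qquad\nabla g(y_*)=-\lambda_*,\qquad Ax_*=y_*.
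\]
For $f,g\in C^2$ we then write
\[
F=\nabla^2f(x_*),\quad G=\nabla^2g(y_*),\quad F_\beta=F+\beta A^\top A,\quad G_\beta=G+\beta I,\quad W=F+A^\top GA .
\]
The point is \emph{nondegenerate} if $W$ is nonsingular, and its \emph{Morse index} is $\ind W$.
\end{definition}

\begin{lemma}\label{AMA}{\rm\cite[Theorem 3.2]{AMA}}
Let $V$ be real analytic and $\delta>0$. Suppose that, for all $k$,
\[
V(w_k)-V(w_{k+1})\ge\delta\|\nabla V(w_k)\|\,\|w_{k+1}-w_k\|,
\]
and that $V(w_{k+1})=V(w_k)$ implies $w_{k+1}=w_k$. Then either $\|w_k\|\to\infty$ or $\{w_k\}$ converges.
\end{lemma}

\begin{lemma}\label{MB}{\rm\cite[Theorem 2]{MB}}
Let $\mathcal T:\mathbb R^d\to\mathbb R^d$ be $C^1$, with $D\mathcal T$ invertible almost everywhere. Then the initial points whose orbits converge to a fixed point $w_*$ with $\spr D\mathcal T(w_*)>1$ form a null set.
\end{lemma}

\begin{lemma}\label{quad}
Let $V$ be a quadratic form and $\delta>0$, and suppose that $V(Jw)\le V(w)-\delta|V(w)|$ for all $w$. If $V$ takes a negative value, then $\spr J>1$. If $V$ is positive definite, then $\spr J<1$.
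\end{lemma}
\begin{proof}
If $V(w)<0$, then $V(J^kw)\le(1+\delta)^kV(w)$, so $\|J^kw\|$ grows exponentially. If $V$ is positive definite, then $J$ is a contraction in the norm $\sqrt V$.
\end{proof}

\section{Algorithm and linearization}\label{sec3}
Algorithm~\ref{algo1} restates the method of \cite{JMJ} without its stopping test. Throughout the paper,
\[
\tau=r+s,\qquad\omega=1+\alpha,\qquad c=\frac{1-\alpha}{1+\alpha}.
\]

\begin{algorithm}[ht]
\caption{HAP-PRS-SQP algorithm \cite{JMJ}}\label{algo1}
\noindent{\bf Step 0.} Choose $w_0$, $\beta,\ell,\sigma>0$, $\rho,\nu\in(0,1)$, $\alpha\in(-1,1/\rho-1)$ and $r,s\in\mathbb R$. Set $k=0$.

\noindent{\bf Step 1.} Choose a symmetric $H_k^x$ with $\mathcal H_k^x=H_k^x+\beta A^\top A+\ell I\succ0$. Put $d=-\omega(\mathcal H_k^x)^{-1}\nabla_xL_\beta(w_k)$ and $x_{k+1}=x_k+t_k^xd$. Here $t_k^x$ is the largest $t\in\{1,\nu,\nu^2,\dots\}$ for which the step lowers $L_\beta$ by at least $\rho t\|d\|^2_{\mathcal H_k^x}$.

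\noindent{\bf Step 2.} Put $\lambda_{k+\frac12}=\lambda_k-r\beta(Ax_{k+1}-y_k)$.

\noindent{\bf Step 3.} Choose a symmetric $H_k^y$ with $\mathcal H_k^y=H_k^y+(\beta+\sigma)I\succ0$. Put $d=-\omega(\mathcal H_k^y)^{-1}\nabla_yL_\beta(x_{k+1},y_k,\lambda_{k+\frac12})$ and $y_{k+1}=y_k+t_k^yd$, with $t_k^y$ chosen as in Step 1 using $\mathcal H^y_k$.

\noindent{\bf Step 4.} Put $\lambda_{k+1}=\lambda_{k+\frac12}-s\beta(Ax_{k+1}-y_{k+1})$, increase $k$, and return to Step 1.
\end{algorithm}

Write $w=w_k$ and $w^+=w_{k+1}$. With the metrics $M=\mathcal H_k^x/(\omega t_k^x)$ and $N=\mathcal H_k^y/(\omega t_k^y)$, an iteration reads
\begin{equation}\label{it}
\left\{\begin{aligned}
M(x^+-x)&=-\nabla f(x)+A^\top\lambda-\beta A^\top(Ax-y),\\
N(y^+-y)&=-\nabla g(y)-\lambda+(1+r)\beta(Ax^+-y),\\
\lambda^+-\lambda&=-\tau\beta(Ax^+-y)+s\beta(y^+-y).
\end{aligned}\right.
\end{equation}
For $\tau\ne0$, the fixed points of \eqref{it} are exactly the KKT points.

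\begin{definition}\label{defJ}
Let $w_*$ be a KKT point and let $M,N\succ0$. The \emph{quadratic model} at $w_*$ is the iteration \eqref{it} for the functions $\frac12x^\top Fx$ and $\frac12y^\top Gy$ with these constant metrics. It is a linear map $w\mapsto Jw$. We call $w_*$ \emph{attracting} if $\spr J<1$, \emph{stable} if $\spr J\le1$, and \emph{unstable} if $\spr J>1$. We call $M,N$ \emph{descent metrics} if
\[
\tilde M:=M-\tfrac12F_\beta\succ0,\qquad\tilde N:=N-\tfrac12G_\beta\succ0 .
\]
\end{definition}

\begin{remark}\label{rem1}
(i) If the metrics are $C^1$ functions of the iterate, then $J$, formed with their values at $w_*$, is the Jacobian of \eqref{it} at $w_*$. Indeed, the right-hand sides of \eqref{it} vanish there.

(ii) In the quadratic model, the two primal steps lower $L_\beta$ by exactly $\|x^+-x\|^2_{\tilde M}$ and $\|y^+-y\|_{\tilde N}^2$. This explains the term descent metrics.
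\end{remark}

The next lemma eliminates the multiplier from the eigenvalue problem. Define
\begin{equation}\label{Q}
\begin{aligned}
Q_x(z)&=(z-1)^2M+(z-1)F_\beta+\tau\beta zA^\top A,& p(z)&=\beta\big[(1+s)(z-1)+\tau\big],\\
Q_y(z)&=(z-1)^2N+(z-1)G_\beta+\tau\beta zI,& q(z)&=\beta z\big[(1+r)(z-1)+\tau\big].
\end{aligned}
\end{equation}

\begin{lemma}\label{char}
Let $S(z)=\begin{pmatrix}Q_x(z)&-p(z)A^\top\\-q(z)A&Q_y(z)\end{pmatrix}$. Then
\begin{equation}\label{detS}
\det S(z)=\det M\,\det N\,(z-1)^n\det(zI-J),
\end{equation}
and $\det S$ depends on $p$ and $q$ only through $pq$. Moreover,
\begin{equation}\label{detJ}
\det J=\det(I-M^{-1}F_\beta)\det(I-N^{-1}G_\beta).
\end{equation}
\end{lemma}
\begin{proof}
Substituting $w^+=zw$ into the quadratic model gives a linear system with matrix
\[
\begin{pmatrix}
(z-1)M+F_\beta&-\beta A^\top&-A^\top\\
-(1+r)\beta zA&(z-1)N+G_\beta+r\beta I&I\\
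\tau\beta zA&-\beta(r+sz)I&(z-1)I
\end{pmatrix}.
\]
The coefficient of $z$ is block triangular with diagonal $(M,N,I)$, so the determinant equals $\det M\det N\det(zI-J)$. The Schur complement of the last diagonal block is $S(z)/(z-1)$, which proves \eqref{detS}. Conjugation by $\diag(I,\theta I)$ replaces $(p,q)$ with $(p/\theta,\theta q)$, and $S$ is block triangular when $pq=0$. This gives the second claim. Setting $z=0$ gives \eqref{detJ}.
\end{proof}

\section{Convergence analysis}\label{sec4}
We list the assumptions first. None of them is needed for Theorem~\ref{the1}.

\begin{assumption}\label{ass1}
(i) $f,g\in C^2$, with $\|\nabla^2f\|\le L$ and $\|\nabla^2g\|\le L_g\le L$ everywhere.

(ii) $\|H_k^x\|,\|H_k^y\|\le\eta$ for all $k$, and $\ell,\sigma>\eta+2L$, $\alpha\in(-1,1)$, $\rho\le c/2$.
\end{assumption}

\begin{assumption}\label{ass2}
(i) $H_k^x=H^x(x_k)$ and $H_k^y=H^y(y_k)$, and the maps $f,g,H^x,H^y$ are real analytic.

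(ii) If $\alpha>0$, then $\beta$ lies outside the finite set $\mathcal B$ defined in the proof of Lemma~\ref{unit}.
\end{assumption}

\begin{assumption}\label{ass3}
$A$ has full row rank, and there is $\mu>0$ such that $v^\top\nabla^2f(x)v\ge\mu\|v\|^2$ for all $x$ and all $v\in\ker A$.
\end{assumption}

\begin{remark}\label{rem2}(Comments on the assumptions)

(i) Assumption~\ref{ass2} allows constant matrices as well as exact Hessians. Assumption~\ref{ass3} holds for every $f$ when $A$ is invertible.

(ii) Let Assumptions~\ref{ass1} and \ref{ass3} hold. Write $x=A^\dagger u+Zv$, where $A^\dagger=A^\top(AA^\top)^{-1}$ and the columns of $Z$ are an orthonormal basis of $\ker A$. Then $u=Ax$ and $\nabla f=A^\top f_u+Zf_v$, with $f_u=(A^\dagger)^\top\nabla f$ and $f_v=Z^\top\nabla f$. The minimum $\phi(u)=\min\{f(x):Ax=u\}$ is attained at a unique point $\hat x(u)$, and $\psi=\phi+g$. Strong convexity in $v$ gives
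\begin{equation}\label{inner}
\begin{gathered}
\nabla\phi(u)=f_u(\hat x(u)),\qquad\|x-\hat x(Ax)\|\le\|f_v(x)\|/\mu,\\
f(x)-\phi(Ax)\ge\tfrac\mu2\|x-\hat x(Ax)\|^2 .
\end{gathered}
\end{equation}
By the implicit function theorem, $\phi$ is $C^2$, and it is analytic if $f$ is. Its Hessian is a Schur complement of the Hessian of $f$ in the variables $(u,v)$, so it is bounded in terms of $L,\mu,A$.

(iii) At a KKT point, $W$ is congruent to $\diag(\nabla^2\psi(y_*),Z^\top FZ)$, and the value function of the quadratic model is $\frac12y^\top\nabla^2\psi(y_*)y$. Thus the nondegenerate local maximizers of $\psi$ correspond to the nondegenerate KKT points of index $m$.
\end{remark}

\begin{lemma}\label{unit}
(i) Under Assumption~\ref{ass1}, $t_k^x=t_k^y=1$ for all $k$, and the resulting metrics are descent metrics at every KKT point.

(ii) Under Assumptions~\ref{ass1} and \ref{ass2}, the initial points for which $\{w_k\}$ converges to an unstable KKT point form a null set.
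\end{lemma}
\begin{proof}
(i) We have $\nabla^2_{xx}L_\beta\preceq\mathcal H_k^x$ everywhere, and $\nabla_xL_\beta(w_k)^\top d=-\|d\|^2_{\mathcal H_k^x}/\omega$. Since $1/\omega-1/2=c/2\ge\rho$, the unit step is accepted, and $\tilde M\succeq\frac c2\mathcal H_k^x\succ0$. The argument for $y$ is the same.

(ii) By (i), the iteration is an analytic map $\mathcal T$. We may assume that a KKT point exists, and we fix one. At this point,
\begin{align*}
\omega(M-F_\beta)&=\big(H^x(x_*)+\ell I-\omega F\big)-\alpha\beta A^\top A,\\
\omega(N-G_\beta)&=\big(H^y(y_*)+\sigma I-\omega G\big)-\alpha\beta I .
\end{align*}
The matrices in parentheses are positive definite because $\omega<2$. Hence the set $\mathcal B$ of $\beta>0$ for which one of the two left-hand sides is singular is finite, and it is empty if $\alpha\le0$. For $\beta\notin\mathcal B$, \eqref{detJ} shows that the analytic function $\det D\mathcal T$ is not identically zero. It is therefore nonzero almost everywhere, and Lemma~\ref{MB} applies.
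\end{proof}

We now answer the first question.

\begin{theorem}\label{the1}(Index formula)
Let $r+s<0$, and let $w_*$ be a nondegenerate KKT point that is stable for descent metrics $M,N$. Then the following claims hold.

(i) $rs<0$.

(ii) The matrix
\[
K=G+\frac{|r+s|}{1+\max\{r,s\}}\,N+\beta\min\{r,s\}\,I
\]
is nonsingular, and $\ind W=2\ind K-m$. In particular, $\ind W\le m$ and $\ind W\equiv m\pmod2$.

(iii) $F$ and $G$ are not both positive semidefinite.
\end{theorem}
\begin{proof}
By nondegeneracy, the origin is the only KKT point of the quadratic model. Thus $1$ is not an eigenvalue of $J$, for any $(r,s)$ with $\tau\ne0$.

(i) Suppose that $r,s\le0$, and let $V$ be the augmented Lagrangian of the model. By Remark~\ref{rem1}~(ii),
\[
V(Jw)-V(w)=-\|x^+-x\|^2_{\tilde M}-\|y^+-y\|^2_{\tilde N}+r\beta\|Ax^+-y\|^2+s\beta\|Ax^+-y^+\|^2 .
\]
The right-hand side is a nonpositive quadratic form in $w$. It vanishes only if $Jw=w$, so it is negative definite. The form $V$ takes negative values, because it is a nonconstant affine function of $\lambda$ when $Ax\ne y$. Lemma~\ref{quad} gives $\spr J>1$, a contradiction.

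(ii) Let $\bar s=\max\{r,s\}>0$ and $\underline s=\min\{r,s\}<0$. Put
\[
z_1=1+\frac{|\tau|}{1+\bar s},\qquad
z_2=\begin{cases}1+|\tau|/(1+\underline s),&\underline s>-1,\\ \infty,&\underline s\le-1.\end{cases}
\]
Then $pq$ is positive on $(1,z_1)$ and $(z_2,\infty)$, and negative on $(z_1,z_2)$. For real $z>1$, consider the symmetric matrices
\[
S_\pm(z)=\begin{pmatrix}Q_x&\sqrt{|pq|}\,A^\top\\ \sqrt{|pq|}\,A&\pm Q_y\end{pmatrix}.
\]
By Lemma~\ref{char}, $\det S_+=\det S$ where $pq\ge0$, and $\det S_-=(-1)^m\det S$ where $pq\le0$. Stability gives $\det S(z)\ne0$ for $z>1$. Hence the inertia of $S_+$ is constant on $(1,z_1]$ and on $[z_2,\infty)$, and the inertia of $S_-$ is constant between $z_1$ and $z_2$, finite endpoints included. At those endpoints both matrices are block diagonal, so $Q_x$ and $Q_y$ are nonsingular there.

We first count from the left. Let $t=z-1\downarrow0$. Expansion of \eqref{Q} gives $pq=\beta^2(t+\tau z)^2+O(t^2)$, so $\sqrt{pq}=-\beta(t+\tau z)+O(t^2)$. Therefore
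\[
\frac{S_+(z)}t=\diag(F,G)+\beta\Big(1+\frac{\tau z}t\Big)[A,\,-I]^\top[A,\,-I]+O(t).
\]
In the variables $(x,Ax-y)$, the first diagonal block tends to $W$, the off-diagonal blocks are bounded, and all $m$ eigenvalues of the second diagonal block tend to $-\infty$. Taking a Schur complement, we find $\ind S_+(z)=m+\ind W$ for small $t$. Consequently,
\begin{equation}\label{left}
\ind Q_x(z_1)+\ind Q_y(z_1)=m+\ind W .
\end{equation}

We next count from the right. Since $pq=O(z^3)$, we have $S_\pm(z)/z^2\to\diag(M,\pm N)$ as $z\to\infty$. If $z_2=\infty$, this gives $\ind S_-(z_1)=m$. If $z_2<\infty$, it gives $S_+(z_2)\succ0$, so $Q_x(z_2),Q_y(z_2)\succ0$, and again $\ind S_-(z_1)=\ind S_-(z_2)=m$. In both cases,
\begin{equation}\label{right}
\ind Q_x(z_1)+\big(m-\ind Q_y(z_1)\big)=m .
\end{equation}
Equations \eqref{left} and \eqref{right} yield $\ind W=2\ind Q_y(z_1)-m$. Finally, $1+\tau z_1/(z_1-1)=\underline s$, so $Q_y(z_1)=(z_1-1)K$.

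(iii) Suppose that $F,G\succeq0$. Keep $\tau,M,N$ fixed, and write $J_\kappa$ for the matrix with stepsizes $(r,s)=(\tau/2-\kappa,\tau/2+\kappa)$. The blocks $Q_x,Q_y$ do not depend on $\kappa$, and
\begin{equation}\label{pq}
pq=\beta^2z\Big[\big(z-1+\tfrac\tau2(z+1)\big)^2-\kappa^2(z-1)^2\Big].
\end{equation}
Thus the spectrum of $J_\kappa$ depends only on $\kappa^2$. Let $\kappa_0$ be the least $\kappa\ge0$ with $\spr J_\kappa\le1$. It exists by stability, and it is positive by (i). Choose $\kappa_j\uparrow\kappa_0$ and eigenvalues $z_j$ of $J_{\kappa_j}$ with $|z_j|>1$ and $z_j\to z_0$. Then $z_0$ is an eigenvalue of $J_{\kappa_0}$, so $z_0=e^{i\theta}\ne1$. We will use the expressions
\begin{equation}\label{Qt}
\begin{aligned}
Q_x&=(z-1)^2\tilde M+\tfrac12(z^2-1)F_\beta+\tau\beta zA^\top A,\\
Q_y&=(z-1)^2\tilde N+\tfrac12(z^2-1)G_\beta+\tau\beta zI .
\end{aligned}
\end{equation}

We claim that $z_j$ is nonreal for large $j$. Otherwise $z_j<-1$ for some $j$. For $z\le-1$, both matrices in \eqref{Qt} are positive definite, and
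\[
\det S=\det Q_x\det Q_y\det(I-pq\,X),\qquad X=Q_y^{-1/2}AQ_x^{-1}A^\top Q_y^{-1/2}\succeq0 .
\]
Put $\Theta_\kappa(z)=pq\,\lambda_{\max}(X)$. By \eqref{pq}, $\Theta_{\kappa_0}(z_j)\ge\Theta_{\kappa_j}(z_j)\ge1$. Also $\Theta_{\kappa_0}(z)\to0$ as $z\to-\infty$, because $X=O(z^{-4})$. Hence $\Theta_{\kappa_0}(z)=1$ for some $z<-1$, and this $z$ is an eigenvalue of $J_{\kappa_0}$. The contradiction proves the claim.

Now let $(x_j,y_j)\neq0$ be a null vector of $S(z_j)$ for $\kappa=\kappa_j$. By \eqref{Qt}, the Hermitian parts of $Q_x(z_0)/z_0$ and $Q_y(z_0)/z_0$ are negative definite. So $Q_x(z_j)$ and $Q_y(z_j)$ are invertible for large $j$, which forces $x_j\ne0$ and $y_j\ne0$. The function
\[
\chi_j(z)=z^{-2}\Big[\big(x_j^*Q_x(z)x_j\big)\big(y_j^*Q_y(z)y_j\big)-p(z)q(z)\,|y_j^*Ax_j|^2\Big]
\]
has real coefficients and vanishes at $z_j$, hence also at $\bar z_j\neq z_j$. Its zeros do not change when $x_j$ and $y_j$ are rescaled separately. We may thus assume that they converge to unit vectors $x$ and $y$. The divided difference of the limit function $\chi$ at $z_0,\bar z_0$ is then zero.

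For $z_0\ne-1$ this divided difference is $\operatorname{Im}\chi(z_0)/\sin\theta$, and for $z_0=-1$ it is the limit of that expression as $\theta\to\pi$. On the unit circle, \eqref{pq} gives $\operatorname{Im}(pq/z^2)=2\tau\beta^2\sin\theta$. Using \eqref{Qt}, we obtain in both cases
\[
a_x\,(y^*G_\beta y)+a_y\,(x^*F_\beta x)=2|\tau|\beta^2|y^*Ax|^2,
\]
where
\[
a_x=2(1-\cos\theta)\,x^*\tilde Mx+|\tau|\beta\|Ax\|^2,\qquad a_y=2(1-\cos\theta)\,y^*\tilde Ny+|\tau|\beta .
\]
However, $y^*G_\beta y\ge\beta$, $x^*F_\beta x\ge\beta\|Ax\|^2$ and $\cos\theta<1$. The left-hand side therefore exceeds $2|\tau|\beta^2\|Ax\|^2$, which contradicts the Cauchy-Schwarz inequality.
\end{proof}

\begin{corollary}\label{cor}
Let Assumptions~\ref{ass1} and \ref{ass2} hold and let $r+s<0$. For almost every $w_0$, a nondegenerate limit of $\{w_k\}$ satisfies claims (i)--(iii) of Theorem~\ref{the1}. In particular, the iterates converge to a nondegenerate local minimizer only from a null set in each of the following cases: $rs\ge0$; $m$ is odd; $f$ and $g$ are convex; $g(y)=\frac12\|y-b\|^2$ and $H^y=I$.
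\end{corollary}
\begin{proof}
Combine Lemma~\ref{unit} with Theorem~\ref{the1}. In the last case $K$ is a multiple of $I$, so $2\ind K-m\ne0$.
\end{proof}

Whenever $K$ is definite, Theorem~\ref{the1} forces $\ind W=m$. In view of Remark~\ref{rem2}~(iii), this points to maximizers of $\psi$ as the answer to the second question.

\begin{definition}\label{defmax}
Under Assumptions~\ref{ass1} and \ref{ass3}, we say that Algorithm~\ref{algo1} \emph{maximizes $\psi$} if it has the following properties.

(P1) If $\psi$ is bounded above, then $\sum_k\|\nabla L_\beta(w_k)\|^2<\infty$ for every $w_0$. If $-\psi$ is coercive, then $\{w_k\}$ is bounded for every $w_0$.

(P2) Under Assumption~\ref{ass2}, either $\|w_k\|\to\infty$ or $\{w_k\}$ converges to a KKT point $w_*$. For almost every $w_0$, such a limit satisfies $\nabla^2\psi(y_*)\preceq0$.

(P3) Under Assumption~\ref{ass2}, every KKT point with $\nabla^2\psi(y_*)\prec0$ is attracting, so the iterates converge to it linearly from a neighborhood.
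\end{definition}

We verify these properties by constructing a $C^1$ merit function $V$ and a residual $R\ge0$ such that, for some $\delta,C>0$,
\begin{equation}\label{merit}
V(w^+)\le V(w)-\delta R(w)^2,\qquad\|\nabla V(w)\|+\|\nabla L_\beta(w)\|\le CR(w).
\end{equation}

\begin{lemma}\label{lyap}
Let Assumptions~\ref{ass1} and \ref{ass3} hold. Suppose that \eqref{merit} holds for the problem, with $V$ analytic under Assumption~\ref{ass2}, and for each of its quadratic models, with $V$ a quadratic form.

(i) Under Assumption~\ref{ass2}, either $\|w_k\|\to\infty$ or $\{w_k\}$ converges to a KKT point. A KKT point is unstable if the form $V$ of its model takes a negative value, and attracting if this form is positive definite.

(ii) Suppose also that each $V$ is bounded below whenever the corresponding $-\psi$ is, and coercive whenever $-\psi$ is. Suppose that, for the models, $V$ takes a negative value whenever $-\psi$ does. Then Algorithm~\ref{algo1} maximizes $\psi$.
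\end{lemma}
\begin{proof}
(i) By \eqref{it}, $\|w^+-w\|$ is at most a constant times $\|\nabla L_\beta(w)\|$, and hence at most a constant times $R(w)$. So \eqref{merit} implies the hypotheses of Lemma~\ref{AMA}. If $\{w_k\}$ converges, then $R(w_k)\to0$ and the limit is a KKT point. Every quadratic form satisfies $|V|\le C'\|\nabla V\|^2$ for some $C'$. Thus Lemma~\ref{quad} applies to each model.

(ii) Summing \eqref{merit} gives (P1). Properties (P2) and (P3) follow from (i), Remark~\ref{rem2}~(iii) and Lemma~\ref{unit}~(ii), since a coercive quadratic form is positive definite.
\end{proof}

In the next two theorems, the thresholds depend on $f$ and $g$ only through the constants in the assumptions. The quadratic models share these constants, so one construction of $V$ serves for the problem and for its models. We begin with a fixed penalty.

\begin{theorem}\label{the2}(Global convergence to maximizers)
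(i) Let Assumptions~\ref{ass1} and \ref{ass3} hold, with $\beta>L_g$ and $\nabla^2f+\beta A^\top A\succeq\mu I$ everywhere. There is $\tau_0>0$ such that Algorithm~\ref{algo1} maximizes $\psi$ whenever $s=1$ and $-1-\tau_0<r<-1$.

(ii) For $A=I$, the conditions on $\beta$ in (i) hold whenever $\beta>L$, and this bound is sharp. If $\beta\le L$ and $f=g=-\frac L2\|\cdot\|^2$, then the maximizer is not attracting for any $r,s\in\mathbb R$ and any $M,N\succ0$.
\end{theorem}
\begin{proof}
(i) We use the coordinates $(x,y,t)$ with $t=y-\lambda/\beta$. The functions
\[
\Phi(x,\zeta)=f(x)+\tfrac\beta2\|Ax-\zeta\|^2,\qquad\Gamma(y,t)=g(y)+\tfrac\beta2\|y-t\|^2
\]
are strongly convex in their first arguments. For $s=1$, the iteration \eqref{it} becomes
\begin{equation}\label{DR}
\begin{gathered}
x^+=x-M^{-1}\nabla_x\Phi(x,2y-t),\qquad t^+=t+\tau(Ax^+-y),\\
y^+=y-N^{-1}\nabla_y\Gamma(y,t^+).
\end{gathered}
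\end{equation}
Define
\[
\bar y(t)=\arg\min\Gamma(\cdot,t),\qquad\zeta(t)=2\bar y(t)-t,\qquad\bar x(t)=\arg\min\Phi(\cdot,\zeta(t)),
\]
and put $d(t)=A\bar x(t)-\bar y(t)$. These maps are $C^1$ with bounded derivatives, and they are analytic if $f$ and $g$ are. From $\nabla g(\bar y)=\beta(t-\bar y)$ we get
\[
\zeta'(t)=\big(\beta I-\nabla^2g(\bar y)\big)\big(\beta I+\nabla^2g(\bar y)\big)^{-1}\succeq\vartheta I,\qquad\vartheta=\frac{\beta-L_g}{\beta+L_g}>0 .
\]
Following \cite{PSB,TP}, consider the envelope
\begin{align*}
\mathcal E(t)&=\min_x\big\{f(x)+g(\bar y)+\nabla g(\bar y)^\top(Ax-\bar y)+\tfrac\beta2\|Ax-\bar y\|^2\big\}\\
&=\Phi(\bar x,\zeta)+\Gamma(\bar y,t)-\beta\|t-\bar y\|^2 .
\end{align*}
It satisfies
\begin{equation}\label{env}
\nabla\mathcal E(t)=-\beta\zeta'(t)d(t),\qquad\psi(A\bar x(t))\le\mathcal E(t)\le\psi(\bar y(t)).
\end{equation}
The gradient formula follows by differentiating the second expression. The lower bound follows from the descent lemma for $g$, and the upper bound from restricting the minimum to $Ax=\bar y$.

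Introduce the gaps and errors
\begin{align*}
\delta_x&=\Phi(x,\zeta(t))-\Phi(\bar x(t),\zeta(t)),& e_x&=\|x-\bar x(t)\|,\\
\delta_y&=\Gamma(y,t)-\Gamma(\bar y(t),t),& e_y&=\|y-\bar y(t)\|,
\end{align*}
and put $R^2=\|d\|^2+e_x^2+e_y^2$ and $\varepsilon=|\tau|R\,(e_x+e_y+|\tau|R)$. All constants below are independent of $w$ and of $\tau\in[-1,0)$. By \eqref{DR},
\[
x^+-x=O(e_x+e_y),\qquad t^+-t=\tau\big(d+O(e_x+e_y)\big),\qquad y^+-y=O(e_y+|\tau|R).
\]
Since $d$ is Lipschitz continuous and $\tau<0$, the mean value theorem and \eqref{env} give
\begin{equation}\label{up}
\mathcal E(t^+)-\mathcal E(t)\ge\beta\vartheta|\tau|\,\|d\|^2-O(\varepsilon).
\end{equation}

The $x$-step is a gradient step for $\Phi(\cdot,\zeta(t))$ with gradient error $O(e_y)$. The $y$-step is a gradient step for $\Gamma(\cdot,t)$ with gradient error $O(|\tau|R)$. The Hessians of these functions are at most $\omega M$ and $\omega N$, where $\omega<2$, and the metrics and their inverses are uniformly bounded. By the descent lemma, strong convexity and Young's inequality, there are $c_1,C_1>0$ such that, at fixed $t$, the two gaps change by at most $-c_1e_x^2+C_1e_y^2$ and $-c_1e_y^2+O(\tau^2R^2)$. Moreover,
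\[
\nabla_t\delta_x=-\beta\zeta'(t)A(x-\bar x),\qquad\nabla_t\delta_y=-\beta(y-\bar y),
\]
so replacing $t$ with $t^+$ changes each gap by $O(\varepsilon)$.

Let $V=-\mathcal E+\delta_x+(1+C_1/c_1)\delta_y$. Together with \eqref{up}, these estimates give
\[
V(w^+)-V(w)\le-\beta\vartheta|\tau|\,\|d\|^2-c_1(e_x^2+e_y^2)+O(\varepsilon).
\]
By Young's inequality, the last term is at most $\frac{c_1}2(e_x^2+e_y^2)+O(\tau^2R^2)$. Hence the first inequality in \eqref{merit} holds for small $|\tau|$. The second follows from the gradient formulas above and from
\[
\nabla_xL_\beta=\nabla_x\Phi(x,2y-t),\qquad\nabla_yL_\beta=\nabla_y\Gamma(y,t)-\beta(Ax-y),\qquad Ax-y=O(R).
\]

It remains to check the conditions of Lemma~\ref{lyap}~(ii). By \eqref{env}, $V\ge-\psi(\bar y)+c_2(e_x^2+e_y^2)$ for some $c_2>0$. As $t=\bar y+\nabla g(\bar y)/\beta$, the function $V$ is bounded below, or coercive, whenever $-\psi$ is. For a quadratic model, $V$ is a quadratic form and $V(\bar x,\bar y,t)\le-\psi(A\bar x(t))$. The linear map $t\mapsto A\bar x(t)=\beta AF_\beta^{-1}A^\top\zeta't$ is invertible, so $V$ takes a negative value if $-\psi$ does.

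(ii) For $A=I$ and $\beta>L$, take $\mu=\beta-L$. In the stated example with $\beta\le L$, \eqref{detJ} gives
\[
\det J=\det\big(I+(L-\beta)M^{-1}\big)\det\big(I+(L-\beta)N^{-1}\big)\ge1,
\]
so $\spr J\ge1$.
\end{proof}

We now fix arbitrary dual stepsizes and let the penalty grow.

\begin{theorem}\label{the3}(Exact stepsize region)
Let Assumptions~\ref{ass1} and \ref{ass3} hold, and fix all parameters except $\beta$. Let $r+s<0$ and put
\[
D=c\,(r+s)-rs .
\]
If $D\notin\{0,1+c^2\}$, there is $\beta_0$ such that the following claims hold for all $\beta\ge\beta_0$.

(i) If $0<D<1+c^2$, then Algorithm~\ref{algo1} maximizes $\psi$.

(ii) If $D<0$ or $D>1+c^2$, and Assumption~\ref{ass2} holds, then $\|w_k\|\to\infty$ for almost every $w_0$.
\end{theorem}
\begin{proof}
We use the notation of Remark~\ref{rem2}~(ii), with $u=Ax$ and $\gamma=\nabla\psi(u)$. Introduce the scaled variables
\[
E=\beta(u-y),\qquad\Lambda=\lambda-f_u,\qquad U=\beta(u^+-u),\qquad Y=\beta(y^+-y),
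\]
and set
\[
\xi=(\xi_1,\xi_2)=\Big(E-\frac rD\gamma,\ \Lambda-\frac{r-\tau/\omega}D\gamma\Big),\qquad R^2=\|\gamma\|^2+\|\xi\|^2+\|f_v\|^2 .
\]
Let $e=\|f_v\|+R/\beta$. The constants in $O(\cdot)$ are independent of $w$ and of large $\beta$.

\emph{Step 1: the scaled iteration.} Put $B=H_k^x+\ell I$, so that $2LI\prec B\preceq(\ell+\eta)I$. The $x$-step is
\[
(B+\beta A^\top A)(x^+-x)=-\omega\big(Zf_v+A^\top(E-\Lambda)\big),
\]
where $x^+-x=A^\dagger U/\beta+Z(v^+-v)$. Multiplying by $Z^\top$ and by $(A^\dagger)^\top$, we get
\begin{equation}\label{dv}
v^+-v=-\omega(Z^\top BZ)^{-1}f_v+O(\|U\|/\beta),\qquad U=\omega(\Lambda-E)+O(\|x^+-x\|).
\end{equation}
For large $\beta$, it follows that $U=O(R)$ and $x^+-x=O(e)$. By \eqref{inner}, $\nabla g(y)+\lambda=\gamma+\Lambda+O(e)$. The second line of \eqref{it} now gives $Y=O(R)$, and the whole iteration takes the form
\begin{equation}\label{scaled}
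\begin{aligned}
U&=\omega(\Lambda-E)+O(e),& Y&=-\omega\big(\gamma+\Lambda-(1+r)(E+U)\big)+O(e),\\
E^+&=E+U-Y,&\Lambda^+&=\Lambda-\tau(E+U)+sY+O(e).
\end{aligned}
\end{equation}
If the error terms are dropped and $\xi=0$, substitution shows that $U=Y=-(\tau/D)\gamma$ and $(E^+,\Lambda^+)=(E,\Lambda)$. Since $\gamma^+-\gamma=O(R/\beta)$, we deduce from \eqref{scaled} that
\begin{equation}\label{normal}
U=-\frac\tau D\gamma+\omega(\xi_2-\xi_1)+O(e),\qquad\xi^+=(T\otimes I)\xi+O(e),
\end{equation}
where
\[
T=\begin{pmatrix}-\alpha-\omega r&\omega\\ \omega s(1+r)-\tau&1-\omega s\end{pmatrix}\begin{pmatrix}-\alpha&\omega\\0&1\end{pmatrix}.
\]

\emph{Step 2: the matrix $T$.} Its characteristic polynomial is
\[
z^2-(1+\alpha^2-\omega^2D)z+\alpha^2,
\]
whose values at $1$ and $-1$ are $\omega^2D$ and $\omega^2(1+c^2-D)$. In case (i), both roots lie in the open unit disk. In case (ii), they are real, with one inside the open disk and one outside the closed disk. Their product is $\alpha^2<1$. In both cases, therefore, the Stein equation $P-T^\top PT=I$ has a unique symmetric solution. In case (i), $P\succ0$. In case (ii), testing the equation on the expanding eigenvector shows that $P$ has a negative eigenvalue.

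\emph{Step 3: the merit function.} Put $h=\tau/D$, fix $a>\omega^2/|h|$, and define
\[
V(w)=\sgn(h)\,\psi(u)+\frac a\beta\,\xi^\top(P\otimes I)\xi+\big(f(x)-\phi(u)\big).
\]
By \eqref{normal} and the Lipschitz continuity of $\nabla\psi$, the first two terms change in one iteration by at most
\[
-\frac1\beta\big(|h|\,\|\gamma\|^2-2\omega\|\gamma\|\|\xi\|+a\|\xi\|^2\big)+O(Re/\beta).
\]
The expression in parentheses is a positive definite form in $(\|\gamma\|,\|\xi\|)$. The third term changes by at most
\[
(f_u-\nabla\phi(u))^\top(u^+-u)+f_v^\top(v^+-v)+\tfrac L2\|v^+-v\|^2+O(\|u^+-u\|^2).
\]
By \eqref{inner}, \eqref{dv}, $B\succ2LI$ and $\omega<2$, this is at most $-c_0\|f_v\|^2+O(Re/\beta)$, with $c_0=\omega/(2(\ell+\eta))$. Young's inequality bounds the sum of the error terms by $\frac{c_0}2\|f_v\|^2+O(R^2/\beta^2)$. Hence the first inequality in \eqref{merit} holds for all large $\beta$.

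For the second inequality, fix $\beta$. The derivative of $\xi$ with respect to $w$ is bounded, and the gradient of $f(x)-\phi(Ax)$ is $O(\|f_v\|)$ by \eqref{inner}. Thus $\nabla V=O(R)$. Also
\[
\nabla_xL_\beta=Zf_v+A^\top(E-\Lambda),\qquad\nabla_yL_\beta=\gamma+\Lambda-E+O(e),\qquad\nabla_\lambda L_\beta=-E/\beta,
\]
so $\nabla L_\beta=O(R)$. The function $V$ is analytic for analytic data and is a quadratic form for a quadratic model. Therefore Lemma~\ref{lyap} applies.

\emph{Step 4: conclusion.} In case (i), $h<0$ and $P\succ0$, so $V\ge-\psi(u)$. Equality holds when $x=\hat x(u)$ and $\xi=0$, which can be arranged for every $u$. If $-\psi$ is coercive, then a bound on $V$ bounds $u$, $\xi$ and $x-\hat x(u)$, and hence $w$. Lemma~\ref{lyap}~(ii) proves (i).

In case (ii), consider the model at any KKT point and take $x=0$. Then $\xi=(-\beta y,\lambda)$ is arbitrary and $V=\frac a\beta\xi^\top(P\otimes I)\xi$ takes a negative value. By Lemma~\ref{lyap}~(i), every KKT point is unstable, and every sequence that does not tend to infinity converges to one of them. Lemma~\ref{unit}~(ii) proves (ii).
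\end{proof}

\begin{remark}
(i) For $\alpha=0$, the condition in Theorem~\ref{the3}~(i) is $|(1-r)(1-s)|<1$.

(ii) Let $r+s<0$. If $rs\ge0$, then $D<0$ for every $\alpha\in(-1,1)$. If $rs<0$, then case (i) is reached by taking $c$ slightly below $rs/(r+s)$. So, for large penalties, the algorithm can be tuned to maximize $\psi$ exactly when $rs<0$. If $rs/(r+s)\le1$, this requires a positive acceleration factor $\alpha$.

(iii) By \eqref{normal}, once $\xi$ and $f_v$ have decayed, $Ax$ takes, to leading order, gradient steps on $\psi$ with the signed stepsize
\[
\frac h\beta=\frac1\beta\Big(c-\frac{rs}{r+s}\Big)^{-1}.
\]
It is negative in case (i). The ascent is produced entirely by the two dual updates.
\end{remark}

\section{Examples}\label{sec5}
\subsection{A minimizer that requires net dual descent}
Theorem~\ref{the1} leaves room for a stable minimizer when $m$ is even and exactly half of the eigenvalues of $K$ are negative. We show that this occurs for PRS with exact subproblems. For quadratic data, that method is \eqref{it} with $M=F_\beta$ and $N=G_\beta$.

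\begin{theorem}\label{the4}(Sharpness of the index formula)
Consider PRS with exact subproblems and $\beta=1$.

(i) Let $A=I_2$, $f(x)=\frac12x^\top Fx$ and $g(y)=\frac12y^\top Gy$, with
\[
F=\begin{pmatrix}1&5\\5&12\end{pmatrix},\qquad G=\begin{pmatrix}1&-5\\-5&12\end{pmatrix}.
\]
Then $f+g$ and both subproblems are strongly convex. For $(r,s)=(-109/108,1)$, the iterates converge linearly to the solution $w_*=0$ from every initial point. For every $(r,s)$ with $r+s\ge0$, they converge to it only from a proper subspace.

(ii) Let $n\ge m\ge j\ge0$ with $m-j$ even. There is a quadratic problem of these dimensions whose KKT point is nondegenerate, has index $j$, and is attracting for $(r,s)=(-109/108,1)$.
\end{theorem}
\begin{proof}
(i) We have $W=\diag(2,24)$. The matrices $F_1=F+I$ and $G_1=G+I$ are positive definite with determinant $1$, and
\[
F_1G_1=\begin{pmatrix}-21&55\\-55&144\end{pmatrix}.
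\]
Put $b=(1-r)(1-s)$. From \eqref{Q},
\[
Q_xQ_y-pqI=z(z-1)\Pi(z),\qquad\Pi(z)=(z-1)(zF_1G_1-bI)+\tau zW .
\]
Since $\det S=\det(Q_xQ_y-pqI)$, Lemma~\ref{char} gives $\det(zI-J)=z^2\det\Pi(z)$.

For $s=1$ we have $b=0$. The eigenvalues of $J$ are then $0$ and $1-\tau\varsigma$, where $\varsigma$ is an eigenvalue of $(F_1G_1)^{-1}W$. This matrix has trace $-216$ and determinant $48$, so $\varsigma=-108\pm44\sqrt6$. For $\tau=-1/108$ we get $\spr J=11\sqrt6/27<1$.

Now let $(r,s)$ be arbitrary with $\tau\ne0$, and suppose that $\spr J\le1$. The four roots $z_i$ of the monic polynomial $\det\Pi$ have product $b^2$, so $|b|\le1$. They differ from $1$ and satisfy $\operatorname{Re}(1-z_i)^{-1}\ge\frac12$. Hence
\[
2\le\sum_{i=1}^4\frac1{1-z_i}=\tr\big(\Pi(1)^{-1}\Pi'(1)\big)=2+\frac{\tr\big(W^{-1}(F_1G_1-bI)\big)}\tau=2-\frac{108+13b}{24\tau},
\]
which forces $\tau<0$. If $\tau=0$, then $\lambda-sy$ is conserved by \eqref{it}, so $1$ is an eigenvalue of $J$. Thus $\spr J\ge1$ whenever $\tau\ge0$, and $\{w:J^kw\to0\}$ is a proper subspace.

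(ii) For $A=1$ and $F=G=-\frac12$, the index is $1$, and the same computation gives the eigenvalues $0$ and $26/27$. Take the direct sum of $j$ copies of this problem, $(m-j)/2$ copies of the problem in (i), and $n-m$ unconstrained variables with objective $\frac12x_i^2$.
\end{proof}

\subsection{Regularized binary classification problem}
We return to the experiment that prompted our questions. We ran no new computations, and Table~\ref{tab} quotes values from \cite[Table 2]{JMJ}. The constraint there is $x=y$, the Hessians are exact, and $\beta=1$, $\ell=5$, $\sigma=10$, $\alpha=0$, $\rho=0.4$. The function $f$ is a quadratic with $\|\nabla^2f\|\le0.004$. The function $g$ is an average of $\tanh$ losses with unit data vectors, so $\|\nabla^2g\|\le\max|\tanh''|<0.77$.

\begin{table}[ht]
\centering
\caption{Final objective values reported in \cite{JMJ}. The initial value is $1$.}\label{tab}
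\begin{tabular}{rrrcc}
\toprule
$r$&$s$&$r+s$&$n=100$&$n=1000$\\
\midrule
$1$&$1$&$2$&0.4702&0.8598\\
$2$&$-1$&$1$&0.4795&0.8659\\
$-0.7$&$1$&$0.3$&0.4808&0.8667\\
$-1.01$&$1$&$-0.01$&1.5641&1.1498\\
$0.99$&$-1$&$-0.01$&1.5711&1.1559\\
\bottomrule
\end{tabular}
\end{table}

Assumptions~\ref{ass1}--\ref{ass3} hold with $L=\eta=0.77<\beta$. By Theorem~\ref{the2}, the method maximizes $f+g$ in the sense of Definition~\ref{defmax} when $s=1$ and $r$ is slightly below $-1$. This is consistent with the increase in the last two rows. The agreement is qualitative, since we have not evaluated $\tau_0$ and this objective is unbounded above.

The other reported runs with $r+s<0$ have $|r+s|\le10^{-3}$. Those with mixed signs stop near the initial value. Those with $r,s<0$ reach low objective values, but with larger feasibility residuals than the runs with $r+s>0$. Our statements are asymptotic and do not exclude such transients.

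\section{Conclusions}\label{sec6}
The sign of $r+s$ affects which problem the proximal PRS-SQP algorithm solves. Under net dual descent, a stable nondegenerate limit requires dual steps of opposite signs, and its Morse index is given by an exact formula. With suitable parameters the method converges globally to maximizers of the value function, and we have determined the penalty threshold for $A=I$ and the large-penalty stepsize region. A nondegenerate minimizer can be stable only if some component is nonconvex and the number of constraints is even. In that situation net dual descent may succeed at a penalty for which every choice with $r+s\ge0$ fails. The boundary cases $D\in\{0,1+c^2\}$ remain open, as do almost-everywhere statements for line searches that keep switching between step lengths.

\end{document}
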